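# A Second-Moment Analysis of the Total Bias of the Expected Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami and Fujisawa (2024) bounded the error of the binned expected calibration error (ECE) under *uniform width* and *uniform mass* binning, and deduced the rate $n^{-1/3}$ for a suitable number of bins. Their proof uses exponential moments and the conditional law of order statistics. In this paper, we prove their bound, with smaller constants and no additional assumptions, from three applications of one elementary variance inequality. We condition on the predicted probabilities, after which both binning schemes are deterministic and one argument covers them. We also examine the information-theoretic extension of the bound to training data. We show that it is false as stated, and we prove it with the same constants when the functional conditional mutual information is used throughout.

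## 1 Introduction

A predicted probability is useful for decision making only if it matches the frequency of the predicted event. This property is called *calibration*, and its failure is measured by the *true calibration error* (TCE). Since the TCE involves an unknown conditional expectation, it is usually estimated by grouping the predictions into $B$ bins, using either uniform width binning (UWB) [2] or uniform mass binning (UMB) [3]. The resulting estimator is the *expected calibration error* (ECE), and its distance from the TCE is the *total bias*.

The main bound of Futami and Fujisawa [1, Corollary 1] states that the expected total bias on $n$ test samples is $\mathcal O(1/B+\sqrt{B/n})$ for both schemes. Their proof passes through the population calibration error of the binned model. Under UMB, this quantity depends on the very sample from which it is estimated, and most of the work goes into handling that dependence.

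In this paper, we show that this detour is unnecessary. We first remove the label noise, then remove the bins, and only then pass from the sample to the population. This gives a short, self-contained proof of a stronger bound (Theorem 1).

We then turn to the generalization bounds of [1, Theorems 4 and 5], in which the ECE is evaluated on the training data. These admit a counterexample (Proposition 2), so we prove a corrected statement (Theorem 2). The proof of Theorem 1 uses neither these results nor the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Let $(X,Y)\sim\mathcal D$ with $Y\in\{0,1\}$, and let $f_w:\mathcal X\to[0,1]$ be a classifier with parameter $w$. We call $V=f_w(X)$ the *score* and set
$$g(v)=\mathbb E[Y\mid V=v],\qquad r(v)=g(v)-v .$$
A dataset $S=\{(X_m,Y_m)\}_{m=1}^n$ consists of i.i.d. draws from $\mathcal D$, with scores $V_m=f_w(X_m)$. We denote it by $S_{\rm te}$ if it is independent of the model and by $S_{\rm tr}$ if it was used for training. As in [1], we assume $n\ge 2B$.

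### 2.1 Calibration error and the binned estimator

The bins are $I_i=(u_{i-1},u_i]$ for $i\in[B]$, where $u_0=0$ and $u_B=1$; the point $0$ is assigned to $I_1$. UWB takes $u_i=i/B$. UMB takes $u_i=V_{(k_i)}$ for $0<i<B$, where $k_i=\lfloor ni/B\rfloor$ and $V_{(k)}$ is the $k$-th smallest score. Let
$$G_i=\{m:V_m\in I_i\},\qquad n_i=|G_i|,\qquad \ell_i=u_i-u_{i-1},$$
so that $\sum_i n_i=n$ and $\sum_i\ell_i=1$. The TCE and the ECE are
$$\mathrm{TCE}(f_w)=\mathbb E|r(V)|,\qquad \mathrm{ECE}(f_w,S)=\frac1n\sum_{i=1}^B\Big|\sum_{m\in G_i}(Y_m-V_m)\Big| .$$

### 2.2 Total bias and the existing proof

Define $\mathrm{Bias}_{\rm tot}(f_w,S)=|\mathrm{TCE}(f_w)-\mathrm{ECE}(f_w,S)|$. We use the two assumptions of [1].

**Assumption 1.** Given $w$, the score $V$ has a density.

**Assumption 2.** Given $w$, the function $g$ is $L$-Lipschitz.

Under these assumptions, [1, Corollary 1] states that
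$$\mathbb E\,\mathrm{Bias}_{\rm tot}(f_w,S_{\rm te})\le
\begin{cases}\dfrac{1+L}{B}+\sqrt{\dfrac{2B\log2}{n}}&\text{(for UWB)},\\[3mm]
\dfrac{1+L}{B}+(2+L)\left(\sqrt{\dfrac{2B\log 2}{n-B}}+\dfrac{2B}{n-B}\right)&\text{(for UMB)}.\end{cases}\tag{1}$$

The proof in [1] inserts the TCE of the binned model $f_{\mathcal I}$ of Kumar et al. [4], namely
$$\mathrm{TCE}(f_{\mathcal I})=\sum_{i=1}^B\big|\mathbb E_V[r(V)\mathbb 1_{V\in I_i}]\big| .$$
Its distance from the ECE is the *statistical bias* $\mathrm{Bias}_{\rm stat}$, and its distance from $\mathrm{TCE}(f_w)$ is the *binning bias* $\mathrm{Bias}_{\rm bin}$. The former is bounded by expanding an exponential moment over $2^B$ sign patterns and applying McDiarmid's inequality. For UMB, the proof also invokes the Markov property of order statistics [5] and removes the boundary samples. It then repeats the concentration argument to control the population masses of the bins.

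### 2.3 Information-theoretic setting

Section 4 uses the conditional mutual information (CMI) setting of [6]. Let $\tilde Z$ be an $n\times2$ array of i.i.d. draws from $\mathcal D$, with inputs $\tilde X$. An independent uniform vector $U\in\{0,1\}^n$ selects one entry of each row for $S_{\rm tr}$, and the other entries form $S_{\rm te}$. An algorithm with independent randomness $R$ returns $W=\mathcal A(S_{\rm tr},R)$. The functional CMI [7] is $\mathrm{fCMI}=I(f_W(\tilde X);U\mid\tilde Z)$.

## 3 Proposed analysis of the total bias

Our only tool is Popoviciu's inequality. If a random variable $\xi$ takes values in an interval of length $h$, then it is within $h/2$ of the midpoint, and hence
$$\mathrm{Var}\,\xi\le \frac{h^2}{4},\qquad 0\le \mathbb E|\xi|-|\mathbb E\xi|\le\mathbb E|\xi-\mathbb E\xi|\le\sqrt{\mathrm{Var}\,\xi}\le\frac h2 .\tag{2}$$

**Theorem 1 (Total bias analysis).** *Let $\kappa=1/B$ for UWB and $\kappa=\lceil n/B\rceil/n$ for UMB. Given $w$, under Assumptions 1 and 2, we have*
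$$\mathbb E\,\mathrm{Bias}_{\rm tot}(f_w,S_{\rm te})\le\frac{(1+L)\kappa}{2}+\frac{\sqrt B+1}{2\sqrt n}\le\frac{1+L}{B}+\sqrt{\frac Bn}.\tag{3}$$

*Proof.* We pass from the ECE to the TCE through
$$A_1=\frac1n\sum_{i=1}^B\Big|\sum_{m\in G_i}r(V_m)\Big|,\qquad A_2=\frac1n\sum_{m=1}^n|r(V_m)| .$$

*(i) Removing the label noise.* Condition on $V_1,\dots,V_n$. Under either scheme, the sets $G_i$ are then fixed. The labels are independent, with means $g(V_m)$ and variances at most $1/4$. The triangle and Cauchy–Schwarz inequalities give, for this conditional expectation and hence also unconditionally,
$$\mathbb E|\mathrm{ECE}-A_1|\le\frac1n\sum_i\mathbb E\Big|\sum_{m\in G_i}\big(Y_m-g(V_m)\big)\Big|\le\mathbb E\sum_i\frac{\sqrt{n_i}}{2n}\le\frac{\sqrt B}{2\sqrt n}.$$

*(ii) Removing the bins.* The values of $r$ on $I_i$ lie in an interval of length $(1+L)\ell_i$. For each nonempty $G_i$, apply Eq. (2) to $r(V_m)$ with $m$ uniform on $G_i$. Summing with weights $n_i/n$ gives
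$$0\le A_2-A_1\le\frac{1+L}{2}\sum_i\frac{n_i}{n}\,\ell_i\le\frac{(1+L)\kappa}{2}.$$
The last step holds for UWB because $\ell_i=1/B$. It holds for UMB because the scores are almost surely distinct, so $n_i=k_i-k_{i-1}\le\lceil n/B\rceil$.

*(iii) Passing to the population.* $A_2$ is an average of $n$ i.i.d. variables in $[0,1]$ with mean $\mathrm{TCE}(f_w)$. Thus
$$\mathbb E|A_2-\mathrm{TCE}(f_w)|\le\sqrt{\mathrm{Var}\,A_2}\le\frac1{2\sqrt n}.$$

Adding the three bounds proves the first inequality in Eq. (3). The second follows from $\kappa\le2/B$ and $1\le\sqrt B$. ∎

Since $2\log2>1$, Eq. (3) implies both lines of Eq. (1) for every admissible $n$, $B$ and $L$. Choosing $B$ of order $n^{1/3}$ recovers the rate $\mathcal O(n^{-1/3})$ of [1].

**Comparison with existing work:** For UMB, Eq. (3) removes the factor $2+L$ from the sampling error in Eq. (1). For UWB alone, the existing decomposition can also be completed by a short variance calculation, because the bins are fixed (see [8, Chapter 12] and Appendix A). That calculation does not apply to UMB, whose bins depend on the sample. Our proof treats UMB at no extra cost.

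**Advantages of the proof technique:** The randomness of the bins plays no role in any step. The bins are fixed by conditioning in (i), step (ii) is deterministic, and no bins remain in (iii). We therefore need neither exponential moments, nor the law of order statistics, nor the population mass of any bin.

**Regarding the two intermediate biases:** Although our proof bypasses them, the statistical and binning biases may be of interest in themselves. The bounds on them in [1, Theorems 2 and 3] also follow from second moments, by the next result and the inequality $11/8<2\log2$. The proof is in Appendix A.

**Proposition 1 (Statistical and binning biases).** *Given $w$, under Assumption 1, and also Assumption 2 for the binning bias, the biases on $S_{\rm te}$ satisfy*
$$\begin{aligned}
&\mathbb E\,\mathrm{Bias}_{\rm stat}\le\sqrt{\tfrac Bn},&&\mathrm{Bias}_{\rm bin}\le\tfrac{1+L}{2B}&&\text{(for UWB)},\\
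&\mathbb E\,\mathrm{Bias}_{\rm stat}\le\sqrt{\tfrac{11B}{8n}}+\tfrac{2B}{n},\quad&&\mathbb E\,\mathrm{Bias}_{\rm bin}\le(1+L)\big(\tfrac1B+\tfrac1{2\sqrt n}\big)\quad&&\text{(for UMB)}.
\end{aligned}$$

## 4 Generalization error analysis

### 4.1 A counterexample to the bounds based on the scalar gap

Let $\tilde l=|\mathrm{ECE}(f_W,S_{\rm te})-\mathrm{ECE}(f_W,S_{\rm tr})|$ and $\mathrm{eCMI}=I(\tilde l;U\mid\tilde Z)$. Theorem 4 of [1] (for both schemes) and Theorem 5 of [1] (for UWB) assert, respectively, that
$$\mathbb E\,\tilde l\le\sqrt{\frac{8(\mathrm{eCMI}+B\log2)}{n}},\qquad
\mathbb E\,\mathrm{Bias}_{\rm tot}(f_W,S_{\rm tr})\le\frac{1+L}B+\sqrt{\frac{8(\mathrm{eCMI}+B\log2)}{n}}.\tag{4}$$
However, a gap can be large while carrying no information about $U$.

**Proposition 2 (Counterexample).** *For every $n$, there are a distribution and an algorithm satisfying Assumptions 1 and 2 with $L=0$ such that, under either scheme, $\mathrm{eCMI}=0$ and both left-hand sides in Eq. (4) equal $3/4$.*

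*Proof.* Let $X$ be uniform on $[0,1]$ and let $Y=0$. The algorithm stores the training inputs as $w\in[0,1]^n$ and predicts
$$f_w(x)=\begin{cases}(1-x)/4&\text{if }x\in\{w_1,\dots,w_n\},\\(3+x)/4&\text{otherwise}.\end{cases}$$
Given $w$, the score is uniform on $[3/4,1]$ and $g=0$. Both assumptions therefore hold, and the TCE is $7/8$. All residuals $Y_m-V_m$ are nonpositive, so the ECE equals the average score for any bins. Hence, almost surely,
$$\tilde l=\frac12+\frac1{4n}\sum_{m=1}^n(\tilde X_{m,0}+\tilde X_{m,1}).$$
This is a function of $\tilde Z$, so $\mathrm{eCMI}=0$, and its mean is $3/4$. The training ECE is at most $1/4$ and has mean $1/8$, so the expected total bias is also $3/4$. ∎

For $B=10$ and $n=1000$, both right-hand sides in Eq. (4) are below $0.34$. The faulty step in [1] applies the Donsker–Varadhan inequality to a function of all the predictions while charging only for the information in the scalar $\tilde l$.

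### 4.2 A corrected bound

The following is [1, Theorem 5] with eCMI replaced by fCMI. For UMB, we assume that the training scores are almost surely distinct, as the construction of the bins in [1] also requires.

**Theorem 2 (Total bias on training data).** *Let $K=\mathrm{fCMI}+B\log2$. In the CMI setting, under Assumptions 1 and 2, we have*
$$\mathbb E\,\mathrm{Bias}_{\rm tot}(f_W,S_{\rm tr})\le
\begin{cases}\frac{1+L}B+\sqrt{\frac{8K}n}&\text{(for UWB)},\\[1mm]
\frac{1+L}B+\sqrt{\frac{8K}n}+(1+L)\sqrt{\frac{2K}n}&\text{(for UMB)}.\end{cases}$$
*For UWB, we also have $\mathbb E\,\tilde l\le\sqrt{8K/n}$.*

*Proof sketch.* The UMB bins depend on $U$ even when all $2n$ scores are fixed. We therefore bin each score by its rank among the training scores of the other rows. The smaller scores of the rows then generate a martingale when read in increasing order, and the larger scores generate one when read in decreasing order. Appendix B gives the complete proof.

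## 5 Related work

The bound in Eq. (1) and the resulting choice of $B$ are due to Futami and Fujisawa [1]. Estimation of the binned calibration error on a fixed partition is treated by Angelopoulos et al. [8]. Hanada and Futami [9] extend the total bias bound to noisy labels, with bins chosen independently of the evaluation sample. Chatterjee and Barber [10] control the binning bias of the squared calibration error under UWB by a within-bin variance inequality, a population analogue of our step (ii).

Conditioning on the covariates to separate noise from approximation error is classical for partitioning estimates, including partitions built without the labels [11, 12]. In calibration, the scores are held fixed in the analysis of Arrieta-Ibarra et al. [13] and in the finite-sample test of [10]. Our contribution is to observe that comparing the ECE with the bin-free average $A_2$ makes this device sufficient for all of Eq. (1).

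The maximization over signs and the change of measure in Appendix B follow [1, 6]. For UWB, that appendix is essentially the argument of [1] with the information term corrected. Later work of Futami and Fujisawa [14] gives fCMI bounds for stable set-input objectives, which control $\mathbb E\,\tilde l$ for fixed bins with $\log 2$ in place of $B\log 2$. What we add is the two-martingale argument for UMB, which is similar in spirit to forward–backward martingale decompositions [15].

## 6 Conclusion and limitations

We proved the total bias bound of [1] for both binning schemes by one second-moment argument, with smaller constants. We also refuted and corrected its extension to training data. As in [1], the analysis concerns binary labels and the $L^1$ calibration error.

Proposition 2 refutes [1, Theorem 4] and the UWB line of [1, Theorem 5]. We neither prove nor refute the UMB line of Theorem 5 as printed, which contains both eCMI and fCMI. Our corrected bound on $\mathbb E\,\tilde l$ is stated only for UWB.

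## A Proof of Proposition 1

Given the bins, let $p_i=P(V\in I_i)$ and $\mu_i=\mathbb E[Y-V\mid V\in I_i]$, with $\mu_i=0$ if $p_i=0$. Set
$$e_i=\frac1n\sum_{m\in G_i}(Y_m-V_m)-p_i\mu_i.$$
The triangle inequality and Eq. (2) give
$$\mathrm{Bias}_{\rm stat}\le\sum_i|e_i|,\qquad \mathrm{Bias}_{\rm bin}\le\frac{1+L}2\sum_ip_i\ell_i .$$

**UWB.** Here $\mathbb Ee_i^2\le p_i/n$, $\sum_i\sqrt{p_i}\le\sqrt B$ and $\ell_i=1/B$, which proves both bounds. This also covers UMB with $B=1$.

**UMB with $B\ge2$.** Let $a_i$ count the observations in bin $i$ that do not define a boundary, so $a_i=n_i-1$ for $i<B$ and $a_B=n_B$. We use two standard facts about order statistics [5, 16].

- Given the boundaries, these $a_i$ observations are i.i.d. from the law of $(V,Y)$ conditioned on $V\in I_i$.
- We have $p_i\sim\mathrm{Beta}(a_i+1,n-a_i)$, with mean $\pi_i=\frac{a_i+1}{n+1}$ and variance $\frac{\pi_i(1-\pi_i)}{n+2}$.

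Since $\sum_i\pi_i=1$, the second fact gives $\sum_i\mathrm{Var}\,p_i\le(1-1/B)/n$. Summing over the $a_i$ non-boundary observations, define
$$\xi_i=\frac1n\sum_m(Y_m-V_m-\mu_i)+\mu_i(\pi_i-p_i).$$
Then $|e_i-\xi_i|\le\frac1n+|\frac{a_i}n-\pi_i|\le\frac2n$.

Given the boundaries, the first term of $\xi_i$ is centered and the second is constant. By Eq. (2), each summand of the first term has conditional variance at most $(1+\ell_i)^2/4\le(1+3\ell_i)/4$. Using $|\mu_i|\le1$ and $a_i\le\lceil n/B\rceil\le 3n/(2B)$, we obtain
$$\sum_i\mathbb E\xi_i^2\le\frac1n\Big(\frac14+\frac9{8B}\Big)+\frac1n\Big(1-\frac1B\Big)\le\frac{11}{8n}.$$
Cauchy–Schwarz now gives $\mathbb E\sum_i|e_i|\le\sqrt{11B/(8n)}+2B/n$.

Finally, $\sum_ip_i\ell_i\le\max_i\pi_i+\|p-\pi\|_2$. The first term is at most $2/B$, and the second has mean at most $1/\sqrt n$. This proves the bound on the binning bias. ∎

## B Proof of Theorem 2

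Let $(V_m,Y_m)$ and $(V'_m,Y'_m)$ be the score and label of the training and test entries of row $m$. For UWB, let $b_m(v)$ be the index of the bin containing $v$. For UMB, let $b_m(v)$ be the index $i$ such that
$$k_{i-1}\le\#\{j\ne m:V_j<v\}<k_i .\tag{5}$$
In both cases, $b_m(V_m)=i$ exactly when $m\in G_i$. Put $\delta=\sqrt{8K/n}$.

**Lemma 1.** *For any measurable $\varphi:[0,1]\times\{0,1\}\to[-1,1]$, we have $\mathbb ET\le\delta$, where*
$$T=\frac1n\sum_{i=1}^B\Big|\sum_{m=1}^n\Big(\varphi(V_m,Y_m)\mathbb 1_{b_m(V_m)=i}-\varphi(V'_m,Y'_m)\mathbb 1_{b_m(V'_m)=i}\Big)\Big| .$$

*Proof.* The variable $T$ is a function of $U$ and $H=(\tilde Z,f_W(\tilde X))$. Fix $H$, and let $\mathbb E_0$ denote expectation over a uniform $U$. For UMB, the $2n$ scores are distinct for almost every $H$.

Let $v_m^-\le v_m^+$ be the scores in row $m$, with labels $y_m^\pm$. Set $\sigma_m=1$ if $U$ selects the entry $(v_m^-,y_m^-)$, and $\sigma_m=-1$ otherwise. Then
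$$nT=\max_{s\in\{\pm1\}^B}(M_s^--M_s^+),\qquad M_s^\pm=\sum_m\sigma_m\,s_{b_m(v_m^\pm)}\,\varphi(v_m^\pm,y_m^\pm).$$

For UWB, the coefficient of each $\sigma_m$ is constant. For UMB, consider the count in Eq. (5).

- At $v=v_m^-$, a row $j$ with $v_j^->v_m^-$ is never counted. Thus $b_m(v_m^-)$ depends only on the signs $\sigma_j$ with $v_j^-<v_m^-$.
- At $v=v_m^+$, a row $j$ with $v_j^+<v_m^+$ is always counted. Thus $b_m(v_m^+)$ depends only on the signs $\sigma_j$ with $v_j^+>v_m^+$.

Order the rows by increasing $v_m^-$ for $M_s^-$, and by decreasing $v_m^+$ for $M_s^+$. In each sum, every term is then a fresh uniform sign times a coefficient in $[-1,1]$ determined by the earlier signs. Hence $\mathbb E_0e^{tM_s^\pm}\le(\cosh t)^n\le e^{nt^2/2}$ for all real $t$. Summing over $s$ and applying Cauchy–Schwarz gives, for $\lambda>0$,
$$\mathbb E_0e^{\lambda T}\le\sum_s\Big(\mathbb E_0e^{2\lambda M_s^-/n}\;\mathbb E_0e^{-2\lambda M_s^+/n}\Big)^{1/2}\le2^Be^{2\lambda^2/n}.$$

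Now apply the Donsker–Varadhan inequality $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\psi$ with $P=P_{U|H}$, $Q$ uniform and $\psi=\lambda T$, and average over $H$. Since $U$ is independent of $\tilde Z$, we have $I(H;U)=\mathrm{fCMI}$. Therefore $\lambda\,\mathbb ET\le K+2\lambda^2/n$, and we take $\lambda=\sqrt{nK/2}$. ∎

*Proof of Theorem 2.* For UWB and $\varphi(v,y)=y-v$, we have $\tilde l\le T$, which proves the last assertion.

Given $(S_{\rm tr},R)$, draw a fresh pair $(V,Y)$ and an independent uniform index $N\in[n]$, and write $\mathbb E'$ for expectation over them. Set
$$J=b_N(V),\qquad q_i=\mathbb E'\mathbb 1_{J=i},\qquad A=\sum_i\big|\mathbb E'[r(V)\mathbb 1_{J=i}]\big| .$$
The test average in the $i$-th term of $T$ has conditional mean $\mathbb E'[\varphi(V,Y)\mathbb 1_{J=i}]$. Jensen's inequality and Lemma 1, with $\varphi=y-v$ and with $\varphi=1$, therefore give
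$$\mathbb E|\mathrm{ECE}(f_W,S_{\rm tr})-A|\le\delta,\qquad \mathbb E\sum_i|q_i-n_i/n|\le\delta .\tag{6}$$
If the event $J=i$ confines $V$ to an interval of length $h_i$, then Eq. (2) gives
$$0\le\mathrm{TCE}(f_W)-A\le\frac{1+L}2\sum_iq_ih_i .\tag{7}$$

For UWB, $h_i=1/B$, and the claim follows from Eqs. (6) and (7).

For UMB, $J=i$ implies $V\in[V_{(k_{i-1})},V_{(k_i+1)}]$, where $V_{(0)}=0$ and $V_{(n+1)}=1$. The lengths of these intervals satisfy $h_i\le1$ and $\sum_ih_i\le2$. With $\kappa=\lceil n/B\rceil/n$, it follows that
$$\sum_iq_ih_i\le2\kappa+\sum_i(q_i-n_i/n)_+=2\kappa+\frac12\sum_i|q_i-n_i/n| .$$
By Eqs. (6) and (7), the expected total bias is at most $\delta+(1+L)(\kappa+\delta/4)$.

It remains to note that $\kappa\le1/B+\delta/4$. For $B=1$, this holds because $\kappa=1$. For $B\ge2$, we have $Kn\ge2$, so $\kappa-1/B\le1/n\le\sqrt{K/(2n)}=\delta/4$. Since $\delta/2=\sqrt{2K/n}$, the proof is complete. ∎
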